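# Clairvoyant Stochastic Matchings: Exact Queue Constants in Codimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the future arrivals does not enlarge the stability region of a stochastic matching system on a hypergraph, and it does not prevent long queues near a degenerate optimum. We determine, to first order, how much it shortens these queues. We assume i.i.d. arrivals and linear holding costs, and treat two critical regimes of codimension one.

When the optimal prices of the static reward problem form a segment, the least holding cost compatible with a reward loss $\epsilon$ is asymptotic to an explicit constant over $\epsilon$. Clairvoyance divides this constant by a factor between $\pi/2$ and $\Gamma(1/4)^2/(4\Gamma(3/4)^2)\approx2.188$, whatever the hypergraph. For the mean queue length on a simple graph, the factor is always the larger value.

When the rates approach a positive point inside a facet of the stability region, we obtain a second closed form. For the mean queue length on a simple graph, the factor is then $\pi\log2/(\pi-2)\approx1.907$.

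In both regimes, a lookahead much shorter than the square of the queue length gains nothing at first order, and a much longer one gains everything. The constants come from fitting a Brownian path in $L^1$, either under a total variation penalty or by a monotone function.

## 1 Introduction

A stochastic matching system receives items of finitely many classes and releases them in groups, which are the hyperedges of a hypergraph with incidence matrix $A$. Its operator sometimes has advance information: components are announced before delivery, and patients register before they are ready for an exchange. The extreme case is a *clairvoyant* policy, which knows all future arrivals.

Mathieu [M26] proves two obstructions that cover such policies.

- No policy is stable unless the rate vector $\lambda$ is interior to $\operatorname{cone}(A)$.
- Suppose that the arrivals have no drift along a direction $y$ with $\|y\|_\infty=1$, and have variance $\sigma^2$ along it. If the matchings move the queue along $y$ at total rate at most $\epsilon$, then the mean queue length is at least $\sigma^2/(32\epsilon)-1/8$.

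Non-anticipative policies reach the whole stability region, and the order $1/\epsilon$ as well. Neither result therefore separates them from clairvoyant ones.

We ask what the best constant in the second obstruction is, and whether it depends on knowing the future. It does. As $\epsilon\to0$, the constant is $1/4$ for non-anticipative policies, and for clairvoyant ones it is

$$K_\star=\frac{\Gamma(3/4)^2}{\Gamma(1/4)^2}\approx0.1142 .$$

**Contributions.** All results concern i.i.d. arrivals and linear holding costs.

- *The clairvoyant cost of a degenerate optimum* (Theorem 3.2(a)). When the optimal prices form a segment, we give the asymptotic trade-off between holding cost and reward loss in closed form.
  - The gain over non-anticipative policies is a factor in $(\pi/2,\,1/(4K_\star)]$ (Corollary 4.1).
  - In the limit $\epsilon\to0$, the constant $1/32$ of [M26] can be replaced by $K_\star$, and by nothing larger (Corollary 4.2).
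- *The clairvoyant cost of heavy traffic* (Theorem 3.2(b)). Near a positive point inside a facet, the optimal constant is an expectation under the arcsine law. Depending on the holding costs, the gain can be negligible or arbitrarily large.
- *The horizon at which foresight matters* (Theorem 3.2). If queues are of order $\nu$, the change from one constant to the other occurs at a lookahead of order $\nu^2$ arrivals.

Section 2 discusses earlier work. Section 3 states the theorem, and Section 4 applies it. Section 5 computes the Brownian constants and derives a lower bound for every policy. Section 6 builds a policy that attains it. Section 7 lists open questions, and Appendix A treats short lookaheads.

## 2 Related work

**Stability and regret.** Stabilizability on hypergraphs is characterized in [M26] and [NB26a]. Kerimov, Ashlagi and Gurvich [KAG24] obtain bounded regret under a general-position condition. At the degenerate vertices of a simple graph, Comte et al. [C25] achieve queues of order $1/\epsilon$, and [M26] proves a lower bound of that order. These results do not identify the constant.

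**Non-anticipative control.** Bušić and Meyn [BM15] solve the heavy-traffic holding-cost problem on bipartite graphs through a one-dimensional workload. Nguyen and Bušić [NB26b] extend this approach to hypergraphs with a single bottleneck, and come within $O(1)$ of the non-anticipative optimum. The non-anticipative constants below are those of classical singular control (see [K83, BM15]). They are not new, and Appendix A rederives them so that our ratios are fully proved. The mechanism that executes planned matchings is taken from Nazari and Stolyar [NS19], in the form of [M26, §6.2].

**Future information.** Spencer, Sudan and Xu [SSX14] show that lookahead changes the order of the delay in admission control, and Xu [X15] shows how much lookahead this requires. In matching, Arnosti et al. [ANNS26] find a worst-case factor of two for rewards under abandonment. Kanoria [K26] attains the order of the clairvoyant matching distance on the line. We know of no earlier exact constant for clairvoyant holding costs in the model of [M26].

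**Fitting a path.** The level-set decomposition of $L^1$ fitting with a total variation penalty comes from image processing; see Chan and Esedoḡlu [CE05]. Each level gives a truncated variation problem, whose link with two-sided reflection appears in [ŁM13]. Signed additive functionals of Brownian motion become stable processes in local time (see [IK00]), and the beta law that we use is equivalent to Rogozin's exit formula [R72]. Lifshits and Setterqvist [LS15] compare adapted and non-adapted approximations of Brownian motion for another criterion, and estimate the non-adapted constant numerically. To our knowledge, the evaluations in Propositions 5.3 and 5.4 are new.

## 3 Model and main result

### 3.1 Model and policies

There are $n$ classes and $m$ hyperedges. Activating hyperedge $k$ consumes the nonzero column $A_k$ of $A\in\mathbb N^{n\times m}$. One item arrives at each epoch $t=0,1,\dots$. The arrivals $a(t)$ are i.i.d., equal to the unit vector $e_i$ with probability $\lambda_i>0$.

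Let $N(t)$ and $M(t)$ count the arrivals and the activations before epoch $t$. The system starts empty, and a policy must keep

$$X(t)=N(t)-AM(t)\ge0 .$$

It may idle, or activate several hyperedges at once. It has *lookahead* $w\in\mathbb N\cup\{\infty\}$ if its decision at epoch $t$ depends only on $a(0),\dots,a(t+w)$ and on independent randomness. Thus $w=0$ means non-anticipative and $w=\infty$ means clairvoyant.

Given $c\in\mathbb R^n_{>0}$, the *holding cost* is

$$H=\limsup_{T\to\infty}H_T,\qquad H_T=\frac1T\sum_{t<T}\mathbb E\langle c,X(t)\rangle .$$

For $c=\mathbf 1$, this is the mean queue length.

### 3.2 Two critical regimes

**(D) A degenerate optimum.** The rates $\lambda=\lambda^\circ$ are fixed in the interior of $\operatorname{cone}(A)$, and hyperedge $k$ earns a reward $r_k$. The static problem and its dual are

$$r^\ast=\max\{\langle r,\mu\rangle:A\mu=\lambda,\ \mu\ge0\}=\min\{\langle p,\lambda\rangle:A^\top p\ge r\}.$$

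We assume that the optimal prices form a segment $\{p+sy:|s|\le1\}$, with $y\ne0$. The *reward loss* of a policy is

$$R=\limsup_{T\to\infty}R_T,\qquad R_T=r^\ast-\frac1T\,\mathbb E\langle r,M(T)\rangle .$$

Let $H_w^\ast(\epsilon)$ be the infimum of $H$ over the policies with lookahead $w$ and $R\le\epsilon$.

**(F) A facet.** The matrix $A$ is surjective. The rates $\lambda$ tend to a vector $\lambda^\circ>0$ in the relative interior of a facet of $\operatorname{cone}(A)$. Let $y$ be an inward normal of this facet, so that $\langle y,A_k\rangle\ge0$ for all $k$. We assume that $\delta=\langle y,\lambda\rangle$ is positive; it tends to $0$. Let $H_w^\ast(\lambda)$ be the infimum of $H$ over the policies with lookahead $w$.

The two regimes have the same geometry.

**Lemma 3.1 (One critical direction).** *In both regimes, $\lambda^\circ=A\mu^\circ$ for some $\mu^\circ\ge0$ whose support $J$ satisfies $\operatorname{span}\{A_k:k\in J\}=y^\perp$.*

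*In (D), the reduced costs $g_k=\langle p,A_k\rangle-r_k$ vanish on $J$ and satisfy $g_k\ge|\langle y,A_k\rangle|$. Equality holds for two hyperedges $k_\pm$ with $\pm\langle y,A_{k_\pm}\rangle>0$.*

*Proof.* In (F), take for $J$ the hyperedges that lie on the facet.

In (D), the feasibility of $p\pm y$ gives $g_k\ge|\langle y,A_k\rangle|$. The constraints in $J=\{k:g_k=0\}$ are therefore tight on the whole segment. By strict complementarity, $J$ is the support of an optimal $\mu^\circ$.

If $z$ is orthogonal to the columns in $J$, then $p+sz$ is optimal for small $s$, so $z$ is parallel to $y$. Finally, $\langle y,\lambda\rangle=0$, so $p+sy$ must be infeasible for $|s|>1$. The constraints that stop the segment at its two ends give $k_\pm$. ∎

In (F), we let $k_+$ be any hyperedge outside $J$.

### 3.3 The value of foresight

Since $\langle y,\lambda^\circ\rangle=0$, the vector $y$ has entries of both signs. Set

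$$\sigma^2=\sum_i\lambda_i^\circ y_i^2,\qquad h_\pm=\min_{i:\ \pm y_i>0}\frac{c_i}{|y_i|},\qquad a_\pm=\frac1\pi\arctan\sqrt{\frac{h_\pm}{h_\mp}} .$$

The numbers $h_\pm$ are the cheapest unit costs of storing an imbalance of either sign, and $a_++a_-=1/2$. Define

$$K_0=\frac{h_+h_-}{2(h_++h_-)},\qquad K_\infty=\frac{\pi^2(h_++h_-)}{\Gamma(a_+)^2\,\Gamma(a_-)^2},$$

$$K_0'=\frac{h_+}{2}\log\Bigl(1+\frac{h_-}{h_+}\Bigr),\qquad K'_\infty=a_+h_-+a_-h_+-\frac{\sqrt{h_+h_-}}{\pi}.$$

**Theorem 3.2.** *The lookahead $w$ may vary with $\epsilon$ or $\lambda$, and may be infinite.*

*(a) In regime (D), as $\epsilon\to0$,*

$$\epsilon\,H_w^\ast(\epsilon)\to\begin{cases}\sigma^2K_0&\text{if }w\epsilon^2\to0,\\ \sigma^2K_\infty&\text{if }w\epsilon^2\to\infty.\end{cases}$$

*(b) In regime (F), as $\lambda\to\lambda^\circ$,*

$$\delta\,H_w^\ast(\lambda)\to\begin{cases}\sigma^2K_0'&\text{if }w\delta^2\to0,\\ \sigma^2K'_\infty&\text{if }w\delta^2\to\infty.\end{cases}$$

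*Proof structure.* Lemmas 5.1 and 6.1 reduce the matching problem to the control of a one-dimensional walk. Propositions 5.5 and 6.2 solve that problem for long lookaheads, and Proposition A.1 solves it for short ones. Section 6.3 assembles these results.

## 4 Examples and applications

### 4.1 The range of the gain

**Corollary 4.1.** *In regime (D),*

$$\frac\pi2<\frac{K_0}{K_\infty}=\frac{\pi^2}{2\,\Gamma(1-a_+)^2\,\Gamma(1-a_-)^2}\le\frac1{4K_\star}.$$

*In regime (F), the ratio $K_0'/K_\infty'$ tends to $1$ as $h_-/h_+\to0$, and to infinity as $h_-/h_+\to\infty$. On a simple graph with $c=\mathbf 1$, the two ratios are $1/(4K_\star)$ and $\pi\log2/(\pi-2)$.*

*Proof.* The identity follows from $\sin^2(\pi a_\pm)=h_\pm/(h_++h_-)$ and the reflection formula. The function $a\mapsto\Gamma(1-a)\Gamma(1/2+a)$ is strictly log-convex and symmetric about $1/4$, and it equals $\sqrt\pi$ at $0$ and $1/2$. This gives both bounds.

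As $h_-/h_+$ tends to $0$ or to infinity, $K_\infty'\sim\min(h_+,h_-)/2$. This gives the two limits.

On a simple graph, Lemma 3.1 forces the graph formed by $J$ to have exactly one bipartite component. The vector $y$ takes two opposite values on its sides and vanishes elsewhere. Hence $h_+=h_-$ and $a_\pm=1/4$. ∎

### 4.2 The best constant in the queue–activation trade-off

The next bound needs no assumption on the codimension.

**Corollary 4.2.** *Fix any hypergraph, rates $\lambda$, and a vector $y$ with $\|y\|_\infty=1$ and $\langle y,\lambda\rangle=0$. Let $\sigma^2=\sum_i\lambda_iy_i^2$. Uniformly over the policies such that*

$$\limsup_{T\to\infty}\frac1T\sum_k|\langle y,A_k\rangle|\,\mathbb EM_k(T)\le\epsilon,$$

*we have, as $\epsilon\to0$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|X(t)\|_1\ge(K_\star-o(1))\,\frac{\sigma^2}{\epsilon}.$$

*The constant $K_\star$ cannot be increased.*

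*Proof.* Case (D) of Proposition 5.5 concerns only a centered walk. Apply it with $h=|\cdot|$, $u_t=\langle y,AM(t)\rangle$ and $\nu=\sigma\sqrt{K_\star}/\epsilon$. As $\|X\|_1\ge|\langle y,X\rangle|$, the lower limit is at least $(2\sigma\sqrt{K_\star}-o(1))\nu-\nu^2\epsilon$, which is the claim.

For sharpness, take two classes with equal rates, a pair of reward $2$, and two mono-edges of reward $0$. This is regime (D) with $y=(1,-1)$ and $g_k=|\langle y,A_k\rangle|$. By (1) below, $R$ is the weighted activation rate, and Theorem 3.2(a) applies. ∎

### 4.3 Two classical systems

**The diamond.** Take the edges $12,13,23,24,34$, the rates $(2,3,3,2)/10$, and a unit reward on edge $12$ only. The optimal prices are $(1-s,s,-s,s)$ for $0\le s\le1/2$, so $y=(-1,1,-1,1)/4$. The least mean queue at loss $\epsilon$ is asymptotic to $1/(16\epsilon)$ without foresight. With foresight it is asymptotic to $K_\star/(4\epsilon)\approx0.0286/\epsilon$.

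**The quantum switch.** Take the complete $4$-uniform hypergraph on at least five classes. Let $\lambda_1\uparrow1/4$, the other rates having limits in $(0,1/4)$. Then $y=\mathbf 1-4e_1$, $\delta=1-4\lambda_1$ and $\sigma^2=3$. For the mean queue length, $h_+=1$ and $h_-=1/3$, so

$$\delta H_0^\ast\to\frac32\log\frac43\approx0.432,\qquad\delta H_\infty^\ast\to\frac56-\frac{\sqrt3}\pi\approx0.282 .$$

## 5 Requirements on every policy

We treat both regimes together, with a scale $\nu\to\infty$, a penalty $\theta$ and two target values $\gamma_0,\gamma_\infty$:

| Regime | $\nu$ | $\theta$ | $\gamma_0$ | $\gamma_\infty$ |
|---|---|---|---|---|
| (D) | free parameter | $\nu^2$ | $2\sigma\sqrt{K_0}$ | $2\sigma\sqrt{K_\infty}$ |
| (F) | $1/\delta$ | $0$ | $\sigma^2K_0'$ | $\sigma^2K_\infty'$ |

In (F), the term $\theta R_T$ is read as $0$. Constants denoted by $C$ do not depend on $\nu$ or on time.

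### 5.1 The workload

Let $h(x)=h_+x^++h_-x^-$ and $\bar h=\max(h_+,h_-)$. The walk $Z_t=\langle y,N(t)\rangle$ has bounded steps, of mean $0$ in (D) and $1/\nu$ in (F).

A *control* is a real random sequence $(u_t)$ with $u_0=0$. In (F), it must also be nondecreasing. It has lookahead $w$ if $u_t$ depends only on the arrivals before $t+w$ and on independent randomness. With $\Delta u_t=u_{t+1}-u_t$, its cost is

$$\mathcal C_T(u)=\frac1T\sum_{t<T}\mathbb E\bigl[h(Z_t-u_t)+\theta|\Delta u_t|\bigr].$$

**Lemma 5.1 (From policies to controls).** *For a policy with $H<\infty$, the sequence $u_t=\langle y,AM(t)\rangle$ is a control with the same lookahead. As $T\to\infty$, it satisfies $\mathbb E|Z_T-u_T|=o(T)$ and $\mathcal C_T(u)\le H_T+\theta R_T+o(1)$.*

*Proof.* We have $Z_t-u_t=\langle y,X(t)\rangle$, so $h(Z_t-u_t)\le\langle c,X(t)\rangle$.

The queue grows by at most one item per epoch, so $\|X(T)\|_1^2\le2\sum_{t\le T}\|X(t)\|_1$. Hence $\mathbb E\|X(T)\|_1=O(\sqrt T)$.

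In (D), $r=A^\top p-g$ and $r^\ast=\langle p,\lambda\rangle$, which gives

$$R_T=\frac1T\,\mathbb E\bigl[\langle g,M(T)\rangle+\langle p,X(T)\rangle\bigr]=\frac1T\,\mathbb E\langle g,M(T)\rangle+o(1).\tag{1}$$

Lemma 3.1 gives $\sum_{t<T}|\Delta u_t|\le\langle g,M(T)\rangle$. ∎

### 5.2 Decomposition into levels

For a measurable set $E\subset[0,T]$, define

$$f_\theta(E)=\inf_U\bigl\{h_+|E\setminus U|+h_-|U\setminus E|+\theta\,\partial U\bigr\}.$$

Here $U$ ranges over finite unions of intervals, and $\partial U$ is the number of boundary points of $U$ in $(0,T)$. Define $f_\uparrow(E)$ in the same way, with no penalty and with $U$ restricted to the intervals $[s,T]$.

For a bounded path $\omega$ on $[0,T]$, set

$$F_\theta(\omega)=\int_{\mathbb R}f_\theta(\{\omega>x\})\,dx,\qquad F_\uparrow(\omega)=\int_{\mathbb R}f_\uparrow(\{\omega>x\})\,dx .$$

We write $F$ for $F_\theta$ in (D) and for $F_\uparrow$ in (F). Changing $E$ on a set of measure $s$ changes $f_\theta$ and $f_\uparrow$ by at most $\bar hs$. Therefore

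$$|F(\omega)-F(\omega')|\le\bar h\int_0^T|\omega-\omega'|,\tag{2}$$

and $F$ vanishes on constant paths.

**Lemma 5.2 (Levels can be optimized separately).** *Identify $z_0,\dots,z_{T-1}$ with a step path $z$ on $[0,T]$. Then*

$$F_\theta(z)=\min_{u\in\mathbb R^T}\Bigl\{\sum_{t<T}h(z_t-u_t)+\theta\sum_{t<T-1}|\Delta u_t|\Bigr\},\qquad F_\uparrow(z)=\min_{u\text{ nondecreasing}}\ \sum_{t<T}h(z_t-u_t).$$

*Both minima are attained with values in $[\min z,\max z]$.*

*Proof.* The identities

$$h(z-u)=\int h(\mathbf 1_{z>x}-\mathbf 1_{u>x})\,dx,\qquad|u-u'|=\int|\mathbf 1_{u>x}-\mathbf 1_{u'>x}|\,dx$$

show that every $u$ costs at least $F(z)$.

Conversely, let $E$ be a union of unit cells. Given $U$ and $s\in[0,1)$, keep the cells $[t,t+1)$ such that $t+s\in U$. This does not increase $\partial U$, and it preserves the mismatch cost on average over $s$. So each of the finitely many level sets of $z$ has an optimal $U_x$ made of cells. Put

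$$u_t=\min z+\int_{\min z}^{\max z}\mathbf 1_{t\in U_x}\,dx .$$

As $h$ and $|\cdot|$ are sublinear, $u$ costs at most $F(z)$. If every $U_x$ is a final interval, then $u$ is nondecreasing. ∎

### 5.3 Brownian motion under a variation penalty

Let $B$ be a standard Brownian motion and $L_t^x$ its occupation density. Let $\tau_\ell$ be the right-continuous inverse of $L^0$. We use Itô's excursion theorem [RY99, Ch. XII] in the following form. Indexed by $\ell$, the durations of the positive and of the negative excursions are two independent Poisson point processes. In each of them, durations larger than $z$ occur at rate $(2\pi z)^{-1/2}$.

**Proposition 5.3.** *As $T\to\infty$, $\ \mathbb E\,F_1(B|_{[0,T]})=2\sqrt{K_\infty}\;T+O(\sqrt T)$.*

*Proof. One level.* Fix $E\subset[0,T]$ and let

$$Y_t=\int_0^t(h_+\mathbf 1_E-h_-\mathbf 1_{E^c}).$$

Let $V=Y+Q^0-Q^2$ be the two-sided reflection of $Y$ in $[0,2]$, started at $0$. The regulators $Q^0$ and $Q^2$ are Lipschitz and nondecreasing, and grow only when $V=0$ and $V=2$ respectively. The total upward variation of $V$ is $I(T)=h_+|E|-Q^2_T$. We claim that

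$$I(T)-2\le f_1(E)\le I(T).\tag{3}$$

The cost of a set $U$ is $h_+|E|-\int_UdY+\partial U$. The set $U$ has at most $(\partial U+2)/2$ components, and $V$ gains at most $2$ on each. So $\int_UdY\le\partial U+2+Q_T^2$, which is the lower bound.

For the upper bound, take one interval for each upcrossing of $[0,2]$ by $V$. It starts at the last visit to $0$ before the upcrossing. It ends at the last visit to $2$ before the next visit to $0$, or before $T$. Each interval carries a gain of $2$ for $V$, has at most two boundary points, and carries no growth of $Q^0$. Together, the intervals carry all the growth of $Q^2$. Their union thus costs at most $I(T)$.

*Local time.* Now take $E=\{B>0\}$. The process $V$ is absolutely continuous and monotone on each excursion, and the zeros of $B$ have measure zero. Hence $\widetilde V_\ell=V_{\tau_\ell}$ is a pure-jump Markov process on $[0,2]$. Before clipping to $[0,2]$, its upward and downward jumps exceed $z$ at the rates $\sqrt{h_\pm/(2\pi z)}$.

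Let $P_\ell$ be its semigroup. For a Lipschitz function $\varphi$, the compensation formula gives $P_\ell\varphi-\varphi=\int_0^\ell P_s\mathcal G\varphi\,ds$, where

$$\mathcal G\varphi(v)=\int_v^2\varphi'(x)\sqrt{\frac{h_+}{2\pi(x-v)}}\,dx-\int_0^v\varphi'(x)\sqrt{\frac{h_-}{2\pi(v-x)}}\,dx$$

is a continuous function of $v$. Two copies driven by the same jumps never move apart, so $P_\ell$ preserves Lipschitz functions. They merge at the first jump below $-2$, which occurs after an exponential time.

*The invariant law.* Let $\beta(v)=v^{a_+-1}(1-v)^{a_--1}$. Since $a_++a_-=1/2$, Euler's hypergeometric integral gives, for $0<x<1$,

$$\int_0^x\frac{\beta(v)\,dv}{\sqrt{x-v}}=\frac{\mathrm B(a_+,\frac12)}{x^{a_-}(1-x)^{a_+}},\qquad\int_x^1\frac{\beta(v)\,dv}{\sqrt{v-x}}=\frac{\mathrm B(a_-,\frac12)}{x^{a_-}(1-x)^{a_+}},$$

where $\mathrm B$ is the beta function. By the reflection formula,

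$$\frac{\mathrm B(a_-,\frac12)}{\mathrm B(a_+,\frac12)}=\frac{\sin\pi a_+}{\sin\pi a_-}=\sqrt{\frac{h_+}{h_-}} .$$

Let $\varpi$ be the law of twice a $\mathrm{Beta}(a_+,a_-)$ variable. The last two displays and Fubini's theorem give $\varpi(\mathcal G\varphi)=0$ for every Lipschitz $\varphi$. The continuous function $\ell\mapsto\varpi(P_\ell\varphi)$ then has right derivative $\varpi(\mathcal GP_\ell\varphi)=0$. So $\varpi$ is invariant.

*The cost per unit of local time.* The compensator of $I(\tau_\ell)$ is $\int_0^\ell G(\widetilde V_s)\,ds$, with

$$G(v)=\int_0^{2-v}\sqrt{\frac{h_+}{2\pi z}}\,dz=\sqrt{\frac{2h_+(2-v)}\pi}.$$

Its stationary mean is

$$\kappa=\varpi(G)=2\sqrt{h_+}\,\frac{\Gamma(a_-+\frac12)}{\Gamma(a_-)}=\frac{2\pi\sqrt{h_++h_-}}{\Gamma(a_+)\Gamma(a_-)}=2\sqrt{K_\infty}.$$

By the coupling, $\psi=\int_0^\infty(P_\ell G-\kappa)\,d\ell$ is bounded. The process $I(\tau_\ell)+\psi(\widetilde V_\ell)-\kappa\ell$ is a martingale, and $L_t^0$ is a stopping time for its filtration. Optional stopping and monotone convergence give

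$$|\mathbb EI(\tau_{L_t^0})-\kappa\,\mathbb EL^0_t|\le2\|\psi\|_\infty .$$

The excursion that straddles $t$ adds at most $2$ to $I$. With (3), we obtain, uniformly in the horizon $t$,

$$\bigl|\mathbb Ef_1(\{B>0\}\cap[0,t])-\kappa\,\mathbb EL_t^0\bigr|\le C .$$

*All levels.* A level $x$ that is not hit before $T$ costs nothing. For a level that is hit, deleting the time before the first hit changes $f_1$ by at most $1$. By the strong Markov property,

$$\bigl|\mathbb Ef_1(\{B>x\})-\kappa\,\mathbb EL_T^x\bigr|\le C\,\mathbb P(B\text{ hits }x\text{ before }T).$$

Integrate in $x$. We have $\int L_T^x\,dx=T$, and the range of $B$ has mean length $O(\sqrt T)$. ∎

### 5.4 Brownian motion with drift under a monotone fit

**Proposition 5.4.** *Let $D_t=B_t+t$. Then*

$$\lim_{T\to\infty}\frac1T\,\mathbb E\,F_\uparrow(D|_{[0,T]})=\frac1\pi\int_0^1\frac{\min(h_-v,\,h_+(1-v))}{\sqrt{v(1-v)}}\,dv=K'_\infty .$$

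*Proof. Reduction to one level.* Let $\phi(t)$ be the mean of $f_\uparrow(\{D>0\})$ for the horizon $t$. It increases to its infinite-horizon value $\kappa'$.

For a level $x>0$ with hitting time $T_x$, nothing is gained by starting $U$ before $T_x$. The mean cost of this level is thus $\mathbb E[\phi(T-T_x);\,T_x\le T]$. Moreover,

$$\int_0^\infty\mathbb P(T_x\le t)\,dx=\mathbb E\max_{s\le t}D_s=t+O(1).$$

Taking $U=[0,T]$ shows that the negative levels cost at most $h_-\int_0^\infty\mathbb ED_t^-\,dt<\infty$ in total. The limit is therefore $\kappa'$.

*Computation of $\kappa'$.* Let $O^\pm(s)$ be the times spent by $D$ above and below $0$ before $s$. Then

$$\kappa'=\mathbb E\Bigl[h_-O^-(\infty)-\sup_s\bigl(h_-O^-(s)-h_+O^+(s)\bigr)\Bigr].$$

The supremum can be taken over the zeros of $D$. Without drift, the two occupation times at local time $\ell$ are independent, with density

$$q_\ell(s)=\frac{\ell}{2\sqrt{2\pi s^3}}\,e^{-\ell^2/(8s)}.$$

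By Girsanov's theorem, the drift multiplies their joint density by $e^{-(s+t)/2}$. They become two independent subordinators $S^\pm_\ell$, killed at an independent exponential time $\zeta$ of rate $1$.

We use the Spitzer identity for a Lévy process $\xi$ [B96, §VI.2]:

$$\mathbb E\sup_{\ell<\zeta}\xi_\ell=\int_0^\infty e^{-\ell}\,\mathbb E[\max(\xi_\ell,0)]\,\frac{d\ell}\ell .$$

Apply it to $h_-S^-$ and to $h_-S^--h_+S^+$, and subtract. This gives

$$\kappa'=\iint_{s,t>0}\min(h_-s,h_+t)\,e^{-(s+t)/2}\int_0^\infty q_\ell(s)q_\ell(t)\,\frac{d\ell}\ell\;ds\,dt .$$

The inner integral equals $1/(2\pi\sqrt{st}\,(s+t))$. Substituting $s=\rho v$ and $t=\rho(1-v)$ gives the stated integral. To evaluate it, put $v=\sin^2\alpha$ and split the range at $\alpha=\pi a_+$. ∎

### 5.5 The lower bound

Fix $L\ge1$, and cut time into blocks of $T_0=\lceil L\nu^2\rceil$ epochs. The functionals scale as follows:

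$$F(s\omega)=sF(\omega),\qquad F_\theta(\omega(\cdot/s))=sF_{\theta/s}(\omega),\qquad F_\uparrow(\omega(\cdot/s))=sF_\uparrow(\omega).$$

By Donsker's theorem, $Z_{\lfloor\nu^2t\rfloor}/\nu$ converges in law to $\sigma B_t$ in (D), and to $\sigma B_t+t$ in (F). Inequality (2) gives the continuity of $F$ and, with Doob's inequality, uniform integrability. The rounding of $T_0$ is harmless, since $F_\theta\le F_{\theta'}\le(\theta'/\theta)F_\theta$ for $\theta\le\theta'$. Propositions 5.3 and 5.4 and Brownian scaling now yield

$$\lim_{L\to\infty}\lim_{\nu\to\infty}\frac{\mathbb E\,F(Z_0,\dots,Z_{T_0-1})}{\nu T_0}=\gamma_\infty .\tag{4}$$

**Proposition 5.5 (Lower bound for every control).** *As $\nu\to\infty$, uniformly over all controls,*

$$\liminf_{T\to\infty}\mathcal C_T(u)\ge(\gamma_\infty-o(1))\,\nu .$$

*Proof.* By Lemma 5.2, the cost of $u$ on each block is pathwise at least the value of $F$ on that block. These values are identically distributed. Sum over the blocks and apply (4). ∎

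## 6 Sufficiency: a block policy

### 6.1 From controls to policies

A control prescribes one coordinate of the queue. We use the hyperedges of $J$ to keep the other coordinates near their cheapest values. For a speed $\eta>0$, define the *backlog* of a control by

$$b_t=\max_{s\le t}\Bigl(\sum_{s\le j<t}|\Delta u_j|-\eta(t-s)\Bigr).$$

Equivalently, $b_0=0$ and $b_{t+1}=(b_t+|\Delta u_t|-\eta)^+$.

**Lemma 6.1 (Realization).** *There are constants $\eta,C>0$ such that the following holds when $\|\lambda-\lambda^\circ\|_1\le\eta$. If a control has bounded $\mathcal C_T(u)$ and bounded $\frac1T\sum_{t<T}\mathbb Eb_t$, then some policy with the same lookahead has $H<\infty$ and, as $T\to\infty$,*

$$H_T+\theta R_T\le\mathcal C_T(u)+C+\frac CT\sum_{t<T}\mathbb Eb_t+o(1).$$

*Proof. A fractional plan.* Let $i_\pm$ attain the minima that define $h_\pm$, and put

$$\chi(x)=\frac{x^+}{y_{i_+}}\,e_{i_+}+\frac{x^-}{|y_{i_-}|}\,e_{i_-}.$$

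Then $\chi(x)\ge0$, $\langle y,\chi(x)\rangle=x$ and $\langle c,\chi(x)\rangle=h(x)$. Set

$$\widehat M_{k_\pm}(t)=\frac{\sum_{s<t}(\Delta u_s)^\pm}{|\langle y,A_{k_\pm}\rangle|},$$

omitting $k_-$ in (F), and set $\widehat M_k=0$ for the other $k\notin J$. The vector

$$N(t)-\lambda^\circ t-\chi(Z_t-u_t)-\sum_{k\notin J}\widehat M_k(t)A_k$$

is orthogonal to $y$. By Lemma 3.1, a fixed linear map writes it as a combination of the columns in $J$. For $k\in J$, let $\widehat M_k(t)$ be $\mu_k^\circ t$ plus the coefficient of $A_k$. Then $\widehat M(0)=0$ and

$$N(t)-A\widehat M(t)=\chi(Z_t-u_t).\tag{5}$$

*An integer plan.* For $k\in J$ and $s\le t$, and for some constant $C_0$,

$$\widehat M_k(s)-\widehat M_k(t)\le-\mu^\circ_k(t-s)+C_0\Bigl(\|N(t)-N(s)-\lambda^\circ(t-s)\|_1+\sum_{s\le j<t}|\Delta u_j|\Bigr).$$

Take $\eta=\min_{k\in J}\mu_k^\circ/(3C_0)$. The right-hand side is then at most $C_0(S_t+b_t)$, where

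$$S_t=\max_{s\le t}\bigl(\|N(t)-N(s)-\lambda(t-s)\|_1-\eta(t-s)\bigr).$$

Hoeffding's inequality gives $\mathbb ES_t\le C$. Define $P(t)=\lfloor\max_{s\le t}\widehat M(s)\rfloor$ coordinatewise. This plan is integer and nondecreasing, and

$$\|P(t)-\widehat M(t)\|_1\le C(1+S_t+b_t).$$

*Execution.* At epoch $t-1$, add $P(t)-P(t-1)$ to a list of pending matchings. Execute pending matchings until the items present cover none of them. This policy has the lookahead of $u$.

The following count is that of [NS19, M26]. Assign each pending matching to a class that blocks it. If $j\ge1$ of them are assigned to class $i$, they need at least $j(X_i+1)\ge X_i+j$ items of that class, so $(N-AP)_i\le-j$. Hence

$$\|P-M\|_1\le\|(N-AP)^-\|_1\le C\|P-\widehat M\|_1,$$

where the last step uses (5) and $\chi\ge0$. As $X=\chi(Z-u)+A(\widehat M-M)$, we obtain

$$\langle c,X(t)\rangle\le h(Z_t-u_t)+C(1+S_t+b_t).$$

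In particular, $H<\infty$. In (D), $M_k\le\widehat M_k$ for $k\notin J$, so $\langle g,M(T)\rangle\le\sum_{t<T}|\Delta u_t|$. We conclude with (1). ∎

### 6.2 The block control

**Proposition 6.2.** *Let $\alpha>0$. There is $L$ such that, for all large $\nu$, some control with lookahead $\lceil L\nu^2\rceil$ satisfies*

$$\limsup_{T\to\infty}\mathcal C_T(u)\le(\gamma_\infty+\alpha)\nu,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Eb_t\le C_L,$$

*where $C_L$ does not depend on $\nu$.*

*Proof.* On each block, start from a minimizer given by Lemma 5.2, chosen as a function of the increments of $Z$ on that block. Write $z$ and $z'$ for the values of $Z$ at the start of this block and of the next one.

*Regime (D).* Reset the first value of $u$ in the block to $z$. Let $\Omega$ be the oscillation of $Z$ on the closed block, so that $\mathbb E\Omega^2\le CT_0$. The reset and the junction with the next block add at most $2\theta\Omega$ to the cost. Their mean cost per epoch is thus at most $C\nu/\sqrt L$, and (4) gives the first claim.

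The variation $v_j$ of $u$ over block $j$, junction included, is at most $F/\theta+2\Omega$. By (2), $F\le\bar hT_0\Omega$. Hence $\mathbb Ev_j^2\le C_L\nu^2$.

*Regime (F).* If $z\le z'$, clip the minimizer to $[z,z']$ and reset its first value to $z$. Otherwise, take $u=z$ throughout the block. In both cases, the cost at epoch $t$ increases by at most

$$\bar h\bigl[(Z_t-z)^-+(z'-Z_t)^-\bigr].$$

In the first case, this holds because clipping both $Z_t$ and $u_t$ does not increase $h(Z_t-u_t)$. In the second case, the bracket is at least $|Z_t-z|$.

Hoeffding's inequality gives $\mathbb EZ_t^-\le C\nu e^{-t/(C\nu^2)}$. The mean added cost is thus at most $C\nu^3$ per block, or $C\nu/L$ per epoch. Here $v_j=|z'-z|$, so again $\mathbb Ev_j^2\le C_L\nu^2$.

This sequence may decrease at junctions, so we finally replace it by its running maximum. Doing so increases no $|\Delta u_t|$, and hence no $b_t$. On block $j$, it raises $u$ by at most $\max_{i\le j}Z_{iT_0}-Z_{jT_0}$. The mean of this quantity is at most $\sum_{i\ge1}\mathbb EZ_{iT_0}^-\le C\nu/L$. With (4), the first claim follows.

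*The backlog.* It suffices to bound it before the running maximum is taken. The $v_j$ are i.i.d., and $v_j$ is independent of $b_{jT_0}$. The recursion for $b$ gives

$$2\eta b_t\le b_t^2-b_{t+1}^2+2b_t|\Delta u_t|+|\Delta u_t|^2+\eta^2 .$$

On block $j$, we have $b_t\le b_{jT_0}+v_j$. Also, $b_{jT_0}$ is at most $v_{j-1}$ plus the average of $b$ over block $j-1$. Let $\Sigma=\sum_{t<kT_0}\mathbb Eb_t$. Summing over $k$ blocks gives

$$2\eta\Sigma\le\frac{2\,\mathbb Ev_0}{T_0}\,\Sigma+k\bigl(5\,\mathbb Ev_0^2+\eta^2T_0\bigr).$$

For large $\nu$, we have $\mathbb Ev_0\le\eta T_0/2$. Hence $\Sigma/(kT_0)\le5\,\mathbb Ev_0^2/(\eta T_0)+\eta\le C_L$. ∎

### 6.3 Proof of Theorem 3.2

Let $\gamma=\gamma_0$ if $w/\nu^2\to0$, and $\gamma=\gamma_\infty$ if $w/\nu^2\to\infty$. By Lemma 5.1 and Propositions 5.5 and A.1, every policy with lookahead $w$ and $H<\infty$ satisfies

$$\liminf_{T\to\infty}\,(H_T+\theta R_T)\ge(\gamma-o(1))\nu .\tag{6}$$

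By Lemma 6.1 and Propositions 6.2 and A.1, some such policy satisfies

$$\limsup_{T\to\infty}\,(H_T+\theta R_T)\le(\gamma+o(1))\nu .\tag{7}$$

In (F), these two bounds are statement (b).

In (D), apply (6) with $\nu=\gamma/(2\epsilon)$. If $R\le\epsilon$, then

$$H\ge(\gamma-o(1))\nu-\nu^2\epsilon=\frac{\gamma^2-o(1)}{4\epsilon}.$$

Conversely, take the policy of (7) and fix $s\ne1$. At scale $s\nu$, this policy also satisfies (6):

$$\liminf_{T\to\infty}\,(H_T+s^2\nu^2R_T)\ge(\gamma s-o(1))\nu .$$

For $s<1$, eliminating $H_T$ between this bound and (7) gives $\nu R\le\gamma/(1+s)+o(1)$. For $s>1$, eliminating $R_T$ gives $H/\nu\le\gamma s/(1+s)+o(1)$. Letting $s\to1$,

$$R\le\frac{\gamma/2+o(1)}\nu,\qquad H\le(\gamma/2+o(1))\,\nu .$$

Choose $\nu=(1+\alpha)\gamma/(2\epsilon)$ with $\alpha>0$. Then $R\le\epsilon$ for small $\epsilon$, and $\epsilon H\le(1+\alpha)\gamma^2/4+o(1)$. Since $\alpha$ is arbitrary and $\gamma^2/4$ equals $\sigma^2K_0$ or $\sigma^2K_\infty$, this proves (a). ∎

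## 7 Conclusion and open questions

With a single critical direction, foresight leaves the order of the queues unchanged and improves the constant by an explicit factor. This factor depends on the hypergraph and the holding costs only through the ratio $h_+/h_-$. At a degenerate optimum it stays between two absolute constants, whereas near a facet it is unbounded.

Several cases remain open. With several critical directions, the control is a vector and the decomposition into levels no longer applies. With a lookahead of order exactly $\nu^2$, we do not know the curve that joins the two constants. For rates within $O(\epsilon)$ of a degenerate point, drift and variation penalty act together, and we have no closed form. Finally, our clairvoyant estimates give only the leading term, while [NB26b] comes within a bounded error of the non-anticipative optimum.

## A Short lookaheads

**Proposition A.1.** *Let $w=o(\nu^2)$. Uniformly over the controls with lookahead $w$ and $\mathbb E|Z_T-u_T|=o(T)$,*

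$$\liminf_{T\to\infty}\mathcal C_T(u)\ge(\gamma_0-o(1))\nu .$$

*Conversely, some control with lookahead $0$ and $b\equiv0$ satisfies $\limsup_T\mathcal C_T(u)\le(\gamma_0+o(1))\nu$.*

*Proof. Test functions.* Let $d=0$ in (D) and $d=1$ in (F), and put $\mathcal L\varphi=\frac{\sigma^2}2\varphi''+d\varphi'$.

In (D), let $I=\{h\le\gamma_0\}$, and define $\varphi$ by $\varphi''=2(\gamma_0-h)^+/\sigma^2$ and $\varphi'(-\infty)=-1$. The value of $\gamma_0$ gives $\varphi'(+\infty)=1$.

In (F), let $x_0=\gamma_0/h_+$ and $I=(-\infty,x_0]$, and let $\mathsf E$ be exponential with mean $\sigma^2/2$. The convex function $x\mapsto\mathbb Eh(x-\mathsf E)$ has its minimum $\gamma_0$ at $x_0$. Put $\varphi'(x)=\gamma_0-\mathbb Eh(x-\mathsf E)$ on $I$, and $\varphi'=0$ elsewhere. Then $\varphi'\le0$.

In both cases, $\varphi$ is bounded below and $\varphi''$ is bounded and Lipschitz. On $I$, we have $\mathcal L\varphi+h=\gamma_0$. Outside $I$, we have $\varphi''=\mathcal L\varphi=0$ and $h\ge\gamma_0$.

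Let $\varphi_\nu(x)=\nu^3\varphi(x/\nu)$, and let $\xi$ be a step of $Z$. Taylor's formula gives, uniformly in $x$ and in $|v|\le\eta$,

$$\mathbb E\varphi_\nu(x+\xi-v)-\varphi_\nu(x)=(d\nu-v\nu^2)\,\varphi'\Bigl(\frac x\nu\Bigr)+\frac\nu2\,\varphi''\Bigl(\frac x\nu\Bigr)\,\mathbb E(\xi-v)^2+O(1).\tag{8}$$

For $v=0$, the right-hand side is $\nu\,\mathcal L\varphi(x/\nu)+o(\nu)$.

*Upper bound.* Let $W_t=Z_t-u_t$. Take $\Delta u_t=\eta$ when $W_t$ is above $\nu I$, $\Delta u_t=-\eta$ when it is below, and $\Delta u_t=0$ otherwise. Then $b\equiv0$.

Let $\rho_t$ be the distance from $W_t$ to $\nu I$. As $h=\gamma_0$ at the finite ends of $I$, (8) gives

$$h(W_t)+\theta|\Delta u_t|+\mathbb E[\varphi_\nu(W_{t+1})-\varphi_\nu(W_t)\mid W_t]\le\nu\gamma_0+\bar h\rho_t+o(\nu).$$

For large $\nu$, the conditional drift of $\rho_t^2$ is at most $C-\eta\rho_t$. The time average of $\mathbb E\rho_t$ is therefore bounded. Summing over $t$, with $\varphi$ bounded below, proves the upper bound.

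*Lower bound.* We need $\varphi'$ to be bounded, which already holds in (D). In (F), $\varphi''=h_-$ on the negative half-line. For $\ell\ge\sigma^2$, replace it there by $h_-(1-|x|/\ell)^+$, keeping $\varphi(0)$ and $\varphi'(0)$. Now $\varphi'$ is bounded and still nonpositive. This change lowers $\mathcal L\varphi$ by at most $e_\ell=h_-\sigma^4/(8\ell)$. In (D), set $e_\ell=0$.

Let $W_t'=Z_{t+w}-u_t$. The step $\xi_t=Z_{t+w+1}-Z_{t+w}$ is independent of $W_t'$. Moreover,

$$\varphi_\nu(W'_{t+1})\ge\varphi_\nu(W_t'+\xi_t)-\theta|\Delta u_t|.$$

This uses $|\varphi'|\le1$ in (D), and $\varphi'\le0\le\Delta u_t$ in (F). By (8),

$$\mathbb E\bigl[h(W_t')+\theta|\Delta u_t|\bigr]\ge\nu(\gamma_0-e_\ell)-o(\nu)-\mathbb E\bigl[\varphi_\nu(W'_{t+1})-\varphi_\nu(W'_t)\bigr].$$

The last terms telescope to $o(T)$, because $\varphi'$ is bounded. Finally,

$$\mathbb E|h(W_t')-h(Z_t-u_t)|\le C(\sqrt w+w/\nu)=o(\nu).$$

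Let $T$, then $\nu$, then $\ell$ tend to infinity. ∎

## References

- [ANNS26] N. Arnosti, R. Niazadeh, P. Nuti, F. Simon. Dynamic matching with abandonment: optimal guarantees via static priority policies. arXiv:2610.12991.
- [B96] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.
- [BM15] A. Bušić, S. Meyn. Approximate optimality with bounded regret in dynamic matching models. *ACM SIGMETRICS Perform. Eval. Rev.*, 2015.
- [C25] C. Comte et al. Online stochastic matching: a polytope perspective. arXiv:2112.14457.
- [CE05] T. F. Chan, S. Esedoḡlu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.*, 2005.
- [IK00] Y. Isozaki, S. Kotani. Asymptotic estimates for the first hitting time of fluctuating additive functionals of Brownian motion. *Séminaire de Probabilités XXXIV*, 2000.
- [K26] Y. Kanoria. Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087.
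- [K83] I. Karatzas. A class of singular stochastic control problems. *Adv. Appl. Probab.*, 1983.
- [KAG24] S. Kerimov, I. Ashlagi, I. Gurvich. Dynamic matching: characterizing and achieving constant regret. *Management Science*, 2024.
- [LS15] M. Lifshits, E. Setterqvist. Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.*, 2015.
- [ŁM13] R. Łochowski, P. Miłoś. On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.*, 2013.
- [M26] F. Mathieu. Online stochastic matchings: stability on hypergraphs. arXiv:2607.18935.
- [NB26a] D. D. Nguyen, A. Bušić. Stability in stochastic hypergraph matching I: necessary and sufficient criteria. arXiv:2607.23778.
- [NB26b] D. D. Nguyen, A. Bušić. Optimality in stochastic hypergraph matching II: general-weighted hypergraphs. arXiv:2612.25503.
- [NS19] M. Nazari, A. L. Stolyar. Reward maximization in general dynamic matching systems. *Queueing Systems*, 2019.
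- [R72] B. A. Rogozin. The distribution of the first hit for stable and asymptotically stable walks on an interval. *Theory Probab. Appl.*, 1972.
- [RY99] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
- [SSX14] J. Spencer, M. Sudan, K. Xu. Queuing with future information. *Ann. Appl. Probab.*, 2014.
- [X15] K. Xu. Necessity of future information in admission control. *Operations Research*, 2015.
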